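\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\bR{{\mathbb R}}
\def\bP{{\mathbb P}}
\def\bE{{\mathbb E}}
\def\cH{{\mathcal H}}
\def\cS{{\mathcal S}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A necessary and sufficient condition for Gladyshev's theorem for arbitrary Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the almost sure convergence of the weighted quadratic variation of an arbitrary centered Gaussian process, for arbitrary deterministic partitions and weights. The limit may be random. The criterion depends only on the covariance. It shows that convergence always results from the sum of two effects: the cancellation behind the theorems of Baxter and Gladyshev, and a pathwise domination of the kind found in higher order fractional Brownian motion. Neither effect can be omitted. The main step is a two-sided estimate, with universal constants, for the expected maximum of a Gaussian chaos of order two. For each $H_0\in[1/2,1)$, we also construct a sequence of partitions along which Gladyshev's theorem holds for fractional Brownian motion exactly when $H\le H_0$.
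\end{abstract}

\section{Introduction}

L\'evy \cite{Levy} proved that the quadratic variation of Brownian motion converges almost surely along nested partitions with vanishing mesh. Baxter \cite{Baxter} and Gladyshev \cite{Gladyshev} obtained strong laws along dyadic partitions for large classes of Gaussian processes, after a suitable weighting. For Brownian motion and partitions that are not nested, Dudley \cite{Dudley} showed that a mesh of order $o(1/\log n)$ suffices, and Fernandez de la Vega \cite{Vega} showed that $O(1/\log n)$ does not.

Further sufficient conditions are due to Klein and Gin\'e \cite{KleinGine}, Marcus and Rosen \cite{MarcusRosen}, and Norvai\v{s}a \cite{Norvaisa}, among others. Viitasaari \cite{Viitasaari} treated general Gaussian arrays and found a necessary and sufficient condition for convergence in probability and in $L^p$. His condition for almost sure convergence extends Dudley's. It is not necessary, as L\'evy's theorem already shows.

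All of these strong laws have deterministic limits and rest on cancellation among many centered terms. Han \cite{Han} found a different behavior for the trifractional Brownian motion with $HK>1/2$ and for the fractional Brownian motions of order at least two. Their critically weighted dyadic quadratic variations converge in $L^p$ to non-constant random variables. This convergence is also almost sure, and no cancellation is involved, because the sums increase along every path. Thus there are at least two reasons for a quadratic variation to converge almost surely. We prove that there is no third one.

For a centered Gaussian process $X$, deterministic partitions $\pi_n$ of $[0,1]$, and deterministic weights $w_{n,I}\ge0$, the object of our study is
\begin{equation}\label{eq_V}
V_n=\sum_{I\in\pi_n}w_{n,I}X(I)^2,\qquad\text{where } X([s,t]):=X(t)-X(s).
\end{equation}
We make no assumption on the covariance of $X$. Our criterion applies equally to higher order differences, to random fields, and to almost sure rates of convergence.

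The difficulty is to bound the maximum of a Gaussian chaos of order two from below. For linear Gaussian processes this is achieved by Talagrand's majorizing measure theorem \cite{Tal87}, and for diagonal quadratic forms by \cite{Tal94}. For general quadratic forms there are Sudakov-type minorations \cite{Tal92} and several upper bounds, by chaining and by domination; see \cite{KMR} and \cite[Section 15.1]{TalBook}. The latter reference raises the problem of finding the most general way to bound such a chaos. Theorem \ref{thm_chaos} answers it: chaining and domination together are optimal. We are not aware of an earlier two-sided estimate in this generality.

Two ideas in the proof come from elsewhere. The first is to apply the majorizing measure theorem conditionally and then remove the randomness of the distance by a convexity argument of Fernique, as Bednorz and Martynek \cite{BM} did for infinitely divisible processes; see also \cite[Chapter 11]{TalBook}. The second is to split a Gaussian measure into log-concave pieces with prescribed barycenters, an idea that appears in the work of Hua, Song and Tudose \cite{HST} on Talagrand's convexity conjecture.

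\section{Statement of main results}\label{sec_main}

Let $\cH$ be a separable Hilbert space of centered, jointly Gaussian random variables, with $\<x,y\>=\bE[xy]$ and norm $\|\cdot\|$. We write $y\otimes y$ for the operator $x\mapsto\<y,x\>y$, and $\cS$ for the space of symmetric Hilbert--Schmidt operators on $\cH$. If $A=\sum_i a_i\,\xi_i\otimes\xi_i\in\cS$ with $(\xi_i)$ orthonormal, we put
\[
Q(A):=\sum_i a_i(\xi_i^2-1),\qquad \|A\|_p:=\|(a_i)\|_{\ell^p}\quad\text{for }p=1,2,\infty.
\]
The map $Q$ is linear, and $\bE[Q(A)^2]=2\|A\|_2^2$. For each $n$, let $(Y_{n,i})_i$ be a finite family in $\cH$, and set
\begin{equation}\label{eq_Gamma}
V_n:=\sum_iY_{n,i}^2,\qquad \Gamma_n:=\sum_iY_{n,i}\otimes Y_{n,i},\qquad\text{so that}\quad V_n-\bE V_n=Q(\Gamma_n).
\end{equation}
This includes \eqref{eq_V}. In that case, $\<\Gamma_nx,x\>$ is the weighted quadratic variation of the deterministic function $t\mapsto\bE[X(t)x]$, and the nonzero eigenvalues of $\Gamma_n$ are those of the covariance matrix of the weighted increments. Viitasaari \cite{Viitasaari} shows that $V_n-\bE V_n\to0$ almost surely if
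\begin{equation}\label{eq_Vii}
\sup_n\bE V_n<\infty\qquad\text{and}\qquad\|\Gamma_n\|_\infty=o(1/\log n).
\end{equation}
This condition ignores the dependence between different values of $n$, and it excludes random limits.

The exact criterion is given in Theorem \ref{thm_main}. Theorem \ref{thm_chaos} is the maximal inequality behind it, and Corollary \ref{cor_comp} is a consequence for non-Gaussian vectors. Proposition \ref{prop_both} and Theorem \ref{thm_fbm} rule out two natural simplifications of the criterion. Except for the corollary, these results are proved in Section \ref{sec_proofs}.

We call sequences $(B_k)_{k\ge1}$ in $\cS$ and $(u_k)_{k\ge1}$ in $\cH$ \emph{admissible} if
\[
\max\big\{\|B_k\|_2^2,\ \|B_k\|_\infty,\ \|u_k\|^2\big\}\le\frac1{\log(k+1)}\qquad\text{for all }k.
\]
Given such sequences and $\lambda\ge0$, we consider operators $A\in\cS$ of the form
\begin{equation}\label{eq_dec}
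A=\sum_kc_kB_k+D,\qquad\sum_k|c_k|\le\lambda,\qquad|\<Dx,x\>|\le\lambda\sup_k\<u_k,x\>^2\quad\text{for all }x\in\cH,
\end{equation}
where only finitely many of the real numbers $c_k$ are nonzero.

\begin{theorem}\label{thm_main}
\begin{enumerate}
\item Let $(A_n)$ be a sequence in $\cS$. Then $Q(A_n)\to0$ almost surely if and only if there are admissible sequences $(B_k)$ and $(u_k)$, not depending on $n$, and numbers $\lambda_n\to0$, such that each $A_n$ has the form \eqref{eq_dec} with $\lambda=\lambda_n$.
\item The quadratic variations $V_n$ in \eqref{eq_Gamma} converge almost surely to a finite limit if and only if $\bE V_n$ converges and, for some $\Gamma\in\cS$, the operators $A_n=\Gamma_n-\Gamma$ satisfy the condition in part 1. The limit is then $\lim_n\bE V_n+Q(\Gamma)$.
\end{enumerate}
\end{theorem}

Like the majorizing measure condition, this criterion asks for the existence of deterministic objects; it is not a series test. Taking $A_n=r_n(\Gamma_n-\Gamma)$ in part 1 characterizes the almost sure rates $o(1/r_n)$ for the centered sums.

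The two terms in \eqref{eq_dec} are the two effects described in the introduction. Under \eqref{eq_Vii} we have $\|\Gamma_n\|_2^2\le\|\Gamma_n\|_\infty\bE V_n=o(1/\log n)$. Hence we can take $\Gamma=0$, $D=0$, and $B_n$ a multiple of $\Gamma_n$.

On the other hand, let $\pi_n$ be dyadic, $w_{n,I}=2^n$, and $\sup_n\bE V_n<\infty$. This is the setting of \cite[Proposition 2.3]{Han}, which covers the two examples from that paper mentioned above. Since $(a+b)^2\le2a^2+2b^2$, the operators $\Gamma_n$ increase to an operator $\Gamma$ of finite trace. Choose $1=n_0<n_1<\cdots$ so that $M:=\sum_j2^j(\Gamma-\Gamma_{n_j})$ has finite trace. Then $0\le\Gamma-\Gamma_n\le2^{-j}M$ for $n\ge n_j$. By fact (F2) below, applied to the image of the unit ball under $M^{1/2}$, the form $\<Mx,x\>$ is at most a multiple of $\sup_k\<u_k,x\>^2$ for an admissible sequence $(u_k)$. Hence we can take all $c_k=0$.

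We turn to the quantitative form of the criterion. For a finite nonempty set $T\subset\cS$, let
\[
S(T):=\bE\max_{A\in T}|Q(A)|.
\]
Let $\kappa(T)$ be the infimum of all $\lambda$ for which a single pair of admissible sequences gives \eqref{eq_dec} for every $A\in T$. Let $R(T)$ be the same infimum under the restriction that all $c_k$ vanish. Finally, we use Talagrand's functionals in the form
\[
\gamma_\alpha(T,\|\cdot\|_p):=\inf\max_{A\in T}\sum_{n\ge0}2^{n/\alpha}\min_{B\in U_n}\|A-B\|_p,
\]
where the infimum is over sets $U_n\subset\cS$ with $U_0=\{0\}$ and $|U_n|\le2^{2^n}$.

\begin{theorem}\label{thm_chaos}
For every finite nonempty $T\subset\cS$, the three quantities $S(T)$, $\kappa(T)$, and
\[
\Theta(T):=\inf\Big\{\gamma_2(T_1,\|\cdot\|_2)+\gamma_1(T_1,\|\cdot\|_\infty)+R(T_2)\ :\ T\subset T_1+T_2,\ \ T_1,T_2\subset\cS\text{ finite}\Big\}
\]
agree up to universal multiplicative constants.
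\end{theorem}

As a consequence, tail bounds for single quadratic forms imply bounds for their maxima. This is a second order analogue of Talagrand's comparison theorem for subgaussian processes. We identify $N\times N$ matrices with operators on an $N$-dimensional space $\cH$.

\begin{corollary}\label{cor_comp}
Let $\zeta$ be a square integrable random vector in $\bR^N$, and put $Q_\zeta(A):=\<A\zeta,\zeta\>-\bE\<A\zeta,\zeta\>$. Suppose that, for all symmetric matrices $A$, all $u\in\bR^N$, and all $y>0$,
\[
\bP\big(|Q_\zeta(A)|>\sqrt y\|A\|_2+y\|A\|_\infty\big)\le2e^{-y}\qquad\text{and}\qquad\bP\big(|\<u,\zeta\>|>\sqrt y\|u\|\big)\le2e^{-y}.
\]
Then $\bE\max_{A\in T}|Q_\zeta(A)|\le CS(T)$ for every finite nonempty set $T$ of symmetric matrices, with a universal constant $C$.
\end{corollary}

\begin{proof}
For admissible sequences, a union bound shows that $\sup_k|Q_\zeta(B_k)|$ and $\sup_k\<u_k,\zeta\>^2$ have universally bounded expectations. By \eqref{eq_dec}, the left-hand side is at most $C\kappa(T)$. Now apply Theorem \ref{thm_chaos}.
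\end{proof}

The coordinates of $\zeta$ need not be independent. By \cite{Adamczak}, the hypothesis holds, after rescaling, for every centered vector with the convex concentration property.

One might hope that the term $D$ is needed only for random limits or unusual partitions. This fails already in Baxter's setting.

\begin{proposition}\label{prop_both}
There is a continuous centered Gaussian process on $[0,1]$ whose unweighted dyadic quadratic variation converges almost surely to $1$, and for which the condition in part 2 of Theorem \ref{thm_main} cannot be met with $D=0$ for all $n$, nor with all $c_k=0$ for all $n$.
\end{proposition}

One might also hope that, within the family of fractional Brownian motions $B_H$, the answer depends only on the partitions. This fails too.

\begin{theorem}\label{thm_fbm}
For every $H_0\in[1/2,1)$, there is a deterministic sequence $(\pi_n)$ of partitions of $[0,1]$ with vanishing mesh such that $V_n=\sum_{I\in\pi_n}|I|^{1-2H}B_H(I)^2$ behaves as follows.
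\begin{enumerate}
\item If $0<H\le H_0$, then $V_n\to1$ almost surely.
\item If $H_0<H<1$, then $\limsup_nV_n=\infty$ almost surely.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec_proofs}

The lower bound in Theorem \ref{thm_chaos} is proved in two steps. First, we chain modulo matrices of low rank, which leaves a remainder of small trace norm. Second, we show that such a remainder is dominated by a convex function of small Gaussian mean.

Below, $C$ and $c$ are positive universal constants that may change from line to line. If $\dim\cH=N<\infty$, we write $Q(A)=\<Ag,g\>-\tr A$ with $g$ standard Gaussian in $\bR^N$. We use the following known facts.

\begin{itemize}
\item[(F1)] The majorizing measure theorem \cite{Tal87}, \cite[Chapter 2]{TalBook}. For a finite set $K\subset\bR^N$, there are partitions $\mathcal A_n$ of $K$, with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, such that the cells $\mathcal A_n(v)$ containing any given $v\in K$ satisfy
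\[
\sum_{n\ge0}2^{n/2}\operatorname{diam}\mathcal A_n(v)\le C\,\bE\max_{u\in K}\<u,g\>.
\]
\item[(F2)] Its convex hull form, from the same references. Let $K\subset\cH$ and $w:=\bE\sup_{u\in K}|u|<\infty$, the supremum being taken over a countable dense subset. There is an admissible sequence $(u_k)$ with $\sup_{u\in K}|\<u,x\>|\le Cw\sup_k|\<u_k,x\>|$ for all $x\in\cH$.
\item[(F3)] The Hanson--Wright inequality \cite{HW} and the chaining bound that follows from it \cite[Section 15.1]{TalBook}. For $y>0$,
\[
\bP\big(|Q(A)|>2\sqrt y\|A\|_2+2y\|A\|_\infty\big)\le2e^{-y},\qquad S(T)\le C\big(\gamma_2(T,\|\cdot\|_2)+\gamma_1(T,\|\cdot\|_\infty)\big).
\]
\item[(F4)] Equivalence of moments \cite[Section 3.2]{LT}, \cite[Chapter 6]{Janson}. We have $\bE\max_{A\in T}Q(A)^2\le CS(T)^2$. In particular, $\|A\|_2\le CS(T)$ for $A\in T$. Moreover, Gaussian polynomials of degree at most two that converge in probability converge in $L^2$.
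\item[(F5)] The Brascamp--Lieb inequality \cite{BL}. If a probability measure on $\bR^N$ has a smooth, positive, log-concave density with respect to the standard Gaussian measure, then its covariance matrix is at most the identity.
\end{itemize}

We begin with the easy direction.

\begin{lemma}\label{lem_upper}
For any admissible sequences, there is a random variable $Z\ge0$ with $\bE Z\le C$ such that \eqref{eq_dec} implies $|Q(A)|\le\lambda Z$ almost surely.
\end{lemma}

\begin{proof}
Let $Z_0:=\sup_k|Q(B_k)|$ and $U:=\sup_ku_k^2$. For $y\ge2$, (F3) gives $\bP(Z_0>4y)\le2\sum_k(k+1)^{-y}\le C2^{-y}$. Hence $\bE Z_0\le C$, and in the same way $\bE U\le C$.

Let $(\xi_i)$ be an orthonormal basis of $\cH$. Let $P_m$ be the projection onto the span of $\xi_1,\dots,\xi_m$, and let $\mathcal F_m$ be the $\sigma$-field that they generate. Define a random element of $\cH$ by $g_m(\omega):=\sum_{i\le m}\xi_i(\omega)\xi_i$. Since $\<u_k,g_m\>=\bE[u_k|\mathcal F_m]$, Jensen's inequality yields
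\begin{equation}\label{eq_dom}
|\<Dg_m,g_m\>|\le\lambda\,\bE[U|\mathcal F_m].
\end{equation}
Also, $\bE[Q(D)|\mathcal F_m]=Q(P_mDP_m)=\<Dg_m,g_m\>-\bE\<Dg_m,g_m\>$. Martingale convergence now gives $|Q(D)|\le\lambda(U+\bE U)$. We take $Z:=Z_0+U+\bE U$.
\end{proof}

For a symmetric matrix $A$ with singular values $s_1\ge s_2\ge\cdots$ and an integer $r\ge1$, define
\[
e_r(A):=\Big(\sum_{i>r}s_i^2\Big)^{1/2}=\min\{\|A-L\|_2:\operatorname{rank}L\le r\}.
\]
The minimum is attained at a symmetric $L$, and $e_{r+r'}(A+B)\le e_r(A)+e_{r'}(B)$.

\begin{lemma}\label{lem_basic}
\begin{enumerate}
\item If $e_r(A)>0$, then $\bP\big(\|Ag\|\le e_r(A)/32\big)\le16^{-r}$.
\item Let $\mu$ be a probability measure on a finite set $T$ of symmetric matrices, and let $p>0$. Suppose that $\mu\{B:e_r(A-B)\le\rho(A)\}\ge p$ for every $A\in T$. Then there is $U\subset T$ with $|U|\le1/p$ and $\min_{B\in U}e_{2r}(A-B)\le2\rho(A)$ for every $A\in T$.
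\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, put $x_i:=rs_i^2/e_r(A)^2$ and $\eta:=1/32$. We have $\sum_i\min(x_i,1)\ge r$. Indeed, if $x_r\ge1$, the first $r$ terms add up to $r$, and otherwise the remaining terms do. By concavity, $\log(1+x/\eta^2)\ge\min(x,1)\log(1+\eta^{-2})$. Markov's inequality, applied to $\exp(-\sum_ix_ig_i^2/(2\eta^2))$, then gives
\[
\bP\Big(\sum_ix_ig_i^2\le\eta^2r\Big)\le e^{r/2}\prod_i(1+x_i/\eta^2)^{-1/2}\le(\sqrt e\,\eta)^r\le16^{-r}.
\]

For part 2, go through $T$ in order of increasing $\rho(A)$. Select $A$ if its ball $\{B\in T:e_r(A-B)\le\rho(A)\}$ is disjoint from the balls selected before. At most $1/p$ points are selected. If $A$ is not selected, its ball meets the ball of a selected $A'$ with $\rho(A')\le\rho(A)$, and so $e_{2r}(A-A')\le2\rho(A)$.
\end{proof}

\begin{lemma}\label{lem_nets}
Let $T$ be a finite nonempty set of symmetric $N\times N$ matrices. There are sets $U_n\subset T$ with $|U_n|\le32^{2^n}$ such that
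\[
\sum_{n\ge0}2^{n/2}\min_{B\in U_n}e_{2^{n+2}}(A-B)\le CS(T)\qquad\text{for every }A\in T.
\]
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$, and put $w(x):=\bE\max_{A\in T}\<Ax,g'\>$. The vectors $g_\pm:=(g\pm g')/\sqrt2$ are standard Gaussian, and $2\<Ag,g'\>=\<Ag_+,g_+\>-\<Ag_-,g_-\>$. Hence $\bE w(g)\le S(T)$.

We first prove the assertion on average with respect to an arbitrary probability measure $\mu$ on $T$. For $A\in T$ and $x\in\bR^N$, let
\begin{align*}
r_n(A,x)&:=\min\big\{r\ge0:\mu\{B:\|(A-B)x\|\le r\}\ge4^{-2^n}\big\},\\
\rho_n(A)&:=\min\big\{\rho\ge0:\mu\{B:e_{2^n}(A-B)\le\rho\}\ge16^{-2^n}\big\}.
\end{align*}
Apply (F1) to $K=\{Ax:A\in T\}$, equipped with the image of $\mu$. If the cell $\mathcal A_n(Ax)$ has mass at least $4^{-2^n}$, then $r_n(A,x)$ is at most its diameter. The other cells have total mass at most $2^{-2^n}$, and on them $r_n(A,x)\le\operatorname{diam}K\le Cw(x)$. Therefore,
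\begin{equation}\label{eq_r}
\int\sum_{n\ge0}2^{n/2}r_n(A,x)\,\mu(dA)\le Cw(x).
\end{equation}
Fix $A$ and $n$ with $\rho:=\rho_n(A)>0$. The matrices $B$ with $e_{2^n}(A-B)<\rho$ have mass less than $16^{-2^n}$. Applying part 1 of Lemma \ref{lem_basic} to $A-B$ for each of the other $B$, we get
\[
\bE\,\mu\{B:\|(A-B)g\|\le\rho/32\}\le2\cdot16^{-2^n}\le\tfrac12\,4^{-2^n}.
\]
By Markov's inequality, $r_n(A,g)>\rho/32$ with probability at least $1/2$. Thus $\rho_n(A)\le64\,\bE r_n(A,g)$. We combine this with \eqref{eq_r} and part 2 of Lemma \ref{lem_basic}. The result is a sequence of nonempty sets $W_n\subset T$ with $|W_n|\le16^{2^n}$ and
\begin{equation}\label{eq_avg}
\int\sum_{n\ge0}2^{n/2}\min_{B\in W_n}e_{2^{n+1}}(A-B)\,\mu(dA)\le CS(T).
\end{equation}

Next we remove $\mu$. We may take $W_n=T$ whenever $16^{2^n}\ge|T|$, so only finitely many sequences $(W_n)$ are involved. Since \eqref{eq_avg} can be achieved for every $\mu$, the minimax theorem for finite games gives a random sequence $(W_n)$ such that the numbers
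\[
\delta_n(A):=2\,\bE\min_{B\in W_n}e_{2^{n+1}}(A-B)
\]
satisfy $\sum_n2^{n/2}\delta_n(A)\le CS(T)$ for every $A\in T$. Let $\mu_n$ be the expectation of the uniform distribution on $W_n$. With probability at least $1/2$, the set $W_n$ contains some $B$ with $e_{2^{n+1}}(A-B)\le\delta_n(A)$. Hence
\[
\mu_n\{B:e_{2^{n+1}}(A-B)\le\delta_n(A)\}\ge\tfrac12\,16^{-2^n}\ge32^{-2^n}.
\]
A second application of part 2 of Lemma \ref{lem_basic} gives the sets $U_n$.
\end{proof}

Lemma \ref{lem_nets} says nothing about the size of the low rank matrices that it discards. The next lemma shows that their sum is nevertheless small in trace norm. We write $\|G\|_{(n)}:=2^{n/2}\|G\|_2+2^n\|G\|_\infty$.

\begin{lemma}\label{lem_trace}
Let $T\subset\cS$ be finite and nonempty. There is an orthogonal projection $P$ of finite rank such that every $A\in T$ can be written as a finite sum $A=\sum_{n\ge0}G_n(A)+D(A)$ in $\cS$ with the following properties:
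\begin{enumerate}
\item the map $G_n$ takes at most $2^{10\cdot2^n}$ values on $T$;
\item $\sum_n\|G_n(A)\|_{(n)}\le CS(T)$;
\item $D(A)=PD(A)P$ and $\|D(A)\|_1\le CS(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $S(T)>0$. Choose $n_0$ with $32^{2^{n_0}}\ge|T|$, and then $P$ with $\|A-PAP\|_2\le2^{-n_0}S(T)$ for all $A\in T$. Set $G_{n_0+1}(A):=A-PAP$, so that $\|G_{n_0+1}(A)\|_{(n_0+1)}\le4S(T)$. As $Q(PAP)$ is a conditional expectation of $Q(A)$, the set $T':=\{PAP:A\in T\}$ satisfies $S(T')\le S(T)$. It remains to decompose each $A\in T'$, viewed as a matrix on the range of $P$, using the levels $0,\dots,n_0$.

Take the sets $U_n$ of Lemma \ref{lem_nets} for $T'$. For $0\le n<n_0$, let $p_n(A)\in U_n$ attain the minimum in that lemma, and let $p_{n_0}(A):=A$. For $0\le n\le n_0$, write
\[
A-p_n(A)=L_n+N_n,\qquad\operatorname{rank}L_n\le2^{n+2},\qquad\|N_n\|_2=e_{2^{n+2}}(A-p_n(A)).
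\]
Also put $p_{-1}(A):=0$, $L_{-1}:=0$, and $N_{-1}:=A$. By Lemma \ref{lem_nets} and (F4), the numbers $b_n:=\|N_{n-1}\|_2+\|N_n\|_2$ satisfy $\sum_n2^{n/2}b_n\le CS(T)$.

Consider the increment
\[
\Delta_n:=p_n(A)-p_{n-1}(A)=(L_{n-1}-L_n)+(N_{n-1}-N_n).
\]
It satisfies $e_{2^{n+3}}(\Delta_n)\le b_n$. Let $G_n(A)$ be obtained from $\Delta_n$ by setting its $2^{n+4}$ eigenvalues of largest modulus to zero, according to a rule that depends only on $\Delta_n$. Then property 1 holds. Moreover, $\|G_n(A)\|_2\le b_n$. The singular values of $\Delta_n$ with indices in $(2^{n+3},2^{n+4}]$ are all at least $\|G_n(A)\|_\infty$, and their squares add up to at most $b_n^2$. Hence $\|G_n(A)\|_\infty\le2^{-n/2}b_n$, which proves property 2.

Finally, since $N_{-1}=A$ and $N_{n_0}=0$,
\[
D(A):=A-\sum_{n=0}^{n_0}G_n(A)=\sum_{n=0}^{n_0}\big(N_{n-1}-N_n-G_n(A)\big).
\]
The $n$-th summand has Hilbert--Schmidt norm at most $2b_n$. It also equals $(\Delta_n-G_n(A))-(L_{n-1}-L_n)$, so its rank is at most $2^{n+5}$. By the Cauchy--Schwarz inequality, its trace norm is at most $C2^{n/2}b_n$. This proves property 3.
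\end{proof}

We now come to the second step.

\begin{lemma}\label{lem_convex}
Let $T$ be a finite nonempty set of symmetric $N\times N$ matrices, and put
\[
F(x):=\max_{A\in T}|\<Ax,x\>|,\qquad M:=S(T)+\max_{A\in T}\|A\|_1.
\]
There is a convex function $\varphi\ge F$ on $\bR^N$ with $\bE\varphi(g)\le M$. Consequently, $R(T)\le CM$.
\end{lemma}

\begin{proof}
Fix $z_1,\dots,z_m\in\bR^N$ and $\tau>0$. For $h=(h_1,\dots,h_m)\in(\bR^N)^m$, define
\[
\ell_0:=0,\qquad\ell_i(x):=F(z_i)+\<h_i,x-z_i\>,\qquad\varphi_h:=\tau\log\sum_{i=0}^me^{\ell_i/\tau}.
\]
The function $\varphi_h$ is convex and $\varphi_h\ge\max_i\ell_i\ge0$. In particular, $\varphi_h(z_i)\ge F(z_i)$ for every choice of $h$. The function $J(h):=\bE\varphi_h(g)$ is continuously differentiable, and for each $i\ge1$,
\[
J(h)\ge\bE\<h_i,g-z_i\>_+\ge\|h_i\|\,\bE(g_1-\|z_i\|)_+.
\]
The last expectation is positive, so $J$ attains its minimum. We fix a minimizer $h$.

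The functions $p_i:=\exp((\ell_i-\varphi_h)/\tau)$, $0\le i\le m$, are smooth, positive, and log-concave, and they add up to one. The equation $\nabla J(h)=0$ reads
\begin{equation}\label{eq_bary}
\bE\big[p_i(g)(g-z_i)\big]=0,\qquad1\le i\le m.
\end{equation}
Let $w_i:=\bE p_i(g)$, and let $\nu_i$ have density $p_i/w_i$ with respect to the law of $g$. For $i\ge1$, the measure $\nu_i$ has mean $z_i$ by \eqref{eq_bary}, and its covariance matrix satisfies $0\le\Sigma_i\le I$ by (F5). For $A\in T$, we therefore have
\[
\<Az_i,z_i\>=\int\big(\<Ax,x\>-\tr A\big)\,\nu_i(dx)+\tr\big(A(I-\Sigma_i)\big),\qquad\big|\tr\big(A(I-\Sigma_i)\big)\big|\le\|A\|_1.
\]
We take absolute values, maximize over $A$, multiply by $w_i$, and sum over $i\ge1$. This gives $\sum_{i\ge1}w_iF(z_i)\le M$. On the other hand,
\[
\varphi_h=\sum_{i=0}^mp_i\ell_i-\tau\sum_{i=0}^mp_i\log p_i\le\sum_{i=1}^mp_i\ell_i+\tau\log(m+1),
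\]
and $\bE[p_i(g)\ell_i(g)]=w_iF(z_i)$ by \eqref{eq_bary}. Hence $\bE\varphi_h(g)\le M+\tau\log(m+1)$.

Now let $(z_i)$ be dense in $\bR^N$, take $\tau=1/m$, and let $m\to\infty$. The resulting functions are nonnegative and convex, with bounded Gaussian means. They are locally uniformly bounded, because a convex function at the center of a ball is at most its average over that ball. Hence a subsequence converges locally uniformly to a convex function $\varphi$. We have $\varphi\ge F$ by density, and $\bE\varphi(g)\le M$ by Fatou's lemma.

For the last assertion, assume $M>0$. The set $K:=\{x:\varphi(x)+\varphi(-x)\le4M\}$ is closed, convex, and symmetric, and $\bP(g\in K)\ge1/2$. Its Minkowski functional $q$ is thus a seminorm, and $\bE q(g)\le C$ because the mean and the median of a Gaussian seminorm are comparable \cite[Section 3.1]{LT}. Since $F$ is even, $F\le2M$ on $K$, and homogeneity gives $F\le2Mq^2$. Applying (F2) to the polar set of $K$, we find an admissible sequence with $q(x)\le C\sup_k|\<u_k,x\>|$. Therefore $R(T)\le CM$.
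\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_chaos}]
Lemma \ref{lem_upper} gives $S(T)\le C\kappa(T)$ and $S(T_2)\le CR(T_2)$. Together with (F3), the second bound gives $S(T)\le C\Theta(T)$.

For the converse, take the decomposition in Lemma \ref{lem_trace}, and set
\[
T_1:=\Big\{\sum_nG_n(A):A\in T\Big\},\qquad T_2:=\{D(A):A\in T\}.
\]
The partial sums $\sum_{m\le n}G_m(A)$ take at most $2^{2^{n+5}}$ values. We use them as the set $U_{n+5}$ in the definition of $\gamma_\alpha$, with $U_0=\dots=U_4=\{0\}$. Interchanging the order of summation gives
\[
\gamma_2(T_1,\|\cdot\|_2)+\gamma_1(T_1,\|\cdot\|_\infty)\le C\max_{A\in T}\sum_n\|G_n(A)\|_{(n)}\le CS(T).
\]
By (F3), it follows that $S(T_2)\le S(T)+S(T_1)\le CS(T)$. Lemma \ref{lem_convex}, applied on the range of $P$, now gives $R(T_2)\le CS(T)$. The domination extends to all $x\in\cH$, since $D(A)=PD(A)P$ and the vectors $u_k$ lie in the range of $P$. Thus $\Theta(T)\le CS(T)$.

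To bound $\kappa(T)$, list the operators $G/\|G\|_{(n)}$, where $G$ runs through the nonzero values of $G_n$, in order of increasing $n$, and complete the list with zeros. If the $k$-th entry $B$ comes from level $n$, then $\log(k+1)\le C2^n$ and $\max\{\|B\|_2^2,\|B\|_\infty\}\le2^{-n}$. After multiplication by a universal constant, the list is therefore admissible. By property 2 in Lemma \ref{lem_trace}, each element of $T_1$ is a finite combination of its entries with $\sum_k|c_k|\le CS(T)$. Hence $\kappa(T)\le CS(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The condition in part 1 is sufficient by Lemma \ref{lem_upper}. Conversely, suppose that $Q(A_n)\to0$ almost surely, and let $Z_m:=\max_{n\le m}|Q(A_n)|$. By (F4) and the Paley--Zygmund inequality, $\bP(Z_m\ge\bE Z_m/2)\ge c$. Since $\sup_mZ_m<\infty$ almost surely, the means $\bE Z_m$ are bounded, and so $\sup_n|Q(A_n)|$ is integrable. By dominated convergence,
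\[
\lim_{m\to\infty}\bE\sup_{n\ge m}|Q(A_n)|=0.
\]
We can thus choose $1=m_0<m_1<\cdots$ such that the finite sets $T^j:=\{A_n:m_j\le n<m_{j+1}\}$ satisfy $S(T^j)\le2^{-j}$ for $j\ge1$. By Theorem \ref{thm_chaos}, each $T^j$ has admissible sequences $(B_{j,k})_k$ and $(u_{j,k})_k$ for which \eqref{eq_dec} holds with $\lambda=CS(T^j)$.

We merge these sequences by placing $B_{j,k}/(j+2)$ and $u_{j,k}/(j+2)$ at position $2^j(2k-1)$. The merged sequences are admissible, because
\[
\log\big(2^j(2k-1)+1\big)\le(j+2)\log(k+1).
\]
Relative to them, the elements of $T^j$ satisfy \eqref{eq_dec} with $\lambda=C(j+2)^2S(T^j)$, which tends to zero. This proves part 1.

If $V_n$ converges almost surely to a finite limit, then it converges in $L^2$ by (F4). Hence $\bE V_n$ converges, and $\Gamma_n$ converges in Hilbert--Schmidt norm to some $\Gamma\in\cS$. The limit of $V_n$ is then $\lim_n\bE V_n+Q(\Gamma)$, so $Q(\Gamma_n-\Gamma)\to0$ almost surely. Part 2 now follows from part 1 and the identity $V_n=\bE V_n+Q(\Gamma)+Q(\Gamma_n-\Gamma)$.
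\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_both}]
Let $(\xi_i)$ be an infinite orthonormal basis of $\cH$. For $j\ge1$, let $P_j$ be the projection onto the span of its first $d_j:=j^4$ elements. Let $\mathcal O_j$ be a finite $1/2$-net, for $\|\cdot\|_\infty$, in the set of symmetric operators $O=P_jOP_j$ with $\|O\|_\infty\le1$. List the positive semidefinite operators
\[
d_j^{-1}(P_j+O/j),\qquad O\in\mathcal O_j,
\]
in order of increasing $j$ as $M_0,M_1,\dots$. We repeat terms finitely often where needed, so that $\operatorname{rank}M_m\le2^m$. Write $M_m=\sum_{i\le2^m}y_i\otimes y_i$ with orthogonal vectors $y_i$, and put $\theta_{m,k}:=\sum_ih_{ki}y_i$, where $(h_{ki})$ is a Hadamard matrix of order $2^m$. Then
\[
2^{-m}\sum_k\theta_{m,k}\otimes\theta_{m,k}=M_m\qquad\text{and}\qquad\bE\theta_{m,k}^2=\tr M_m\le2.
\]
Let $f_{m,k}$ be the primitives of the $L^2$-normalized Haar functions, and set $X:=\sum_{m,k}\theta_{m,k}f_{m,k}$. Almost surely $\max_k|\theta_{m,k}|=O(\sqrt m)$, so the series converges uniformly. By Parseval's identity, the dyadic quadratic variation of $X$ is
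\[
V_n=\sum_{m<n}2^{m-n}W_m,\qquad\text{where }W_m:=2^{-m}\sum_k\theta_{m,k}^2.
\]
If $M_m$ belongs to the $j$-th group, then $W_m$ lies between $(1-1/j)$ and $(1+1/j)$ times $d_j^{-1}\sum_{i\le d_j}\xi_i^2$. Hence $W_m\to1$ and $V_n\to1$ almost surely. By Theorem \ref{thm_main}, we have $\bE V_n\to1$, and necessarily $\Gamma=0$.

Suppose that all $c_k$ vanish for all $n$. Taking expectations in \eqref{eq_dom} gives $\bE V_n=\tr\Gamma_n\le C\lambda_n\to0$, a contradiction.

Suppose instead that $D=0$ for all $n$. Let $\mathbf G$ be an isonormal Gaussian process on the Hilbert space $(\cS,\|\cdot\|_2)$. Admissibility gives $\bE\sup_k|\mathbf G(B_k)|<\infty$. Since $M_m=2\Gamma_{m+1}-\Gamma_m$, with $\Gamma_0=0$, we get $\bE\sup_m|\mathbf G(M_m)|<\infty$. On the operators $O=P_jOP_j$, we can write $\mathbf G(O)=\tr(G_jO)$ for a standard Gaussian symmetric matrix $G_j$ of order $d_j$. The usual bounds $\bE\|G_j\|_2\ge cd_j$ and $\bE\|G_j\|_\infty\le C\sqrt{d_j}$, together with $\|G_j\|_2^2\le\|G_j\|_1\|G_j\|_\infty$, give $\bE\|G_j\|_1\ge cd_j^{3/2}$. Therefore,
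\[
\bE\sup_m|\mathbf G(M_m)|\ge\frac{\bE\max_{O\in\mathcal O_j}\mathbf G(O)}{jd_j}\ge\frac{\bE\|G_j\|_1}{2jd_j}\ge cj
\]
for all $j$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fbm}]
In this proof, constants may depend on $H$ and on the fixed numbers $\delta$ and $L$ below. Put $a:=2-2H_0\in(0,1]$. For an integer $K\ge2$, let $J:=\lceil\exp(K^a/\log K)\rceil$. A \emph{cell} is a dyadic interval of length $2^{-jJ}$ with $1\le j\le J$. Let $\mathcal P_K$ be the finite family of partitions obtained by tiling $[0,1]$ with cells and then cutting each tile into $K$ equal parts. We let $(\pi_n)$ list $\mathcal P_2,\mathcal P_3,\dots$ in turn. The mesh tends to zero.

Write $\xi(I):=|I|^{-H}B_H(I)$. For a cell $I$, let $W(I)$ be the average of $\xi(I')^2$ over its $K$ equal parts $I'$. The weighted quadratic variation along $\pi\in\mathcal P_K$ is then
\[
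V(\pi)=\sum_{\text{tiles }I}|I|\,W(I).
\]

Let $H\le H_0$. The absolute row sums of the covariance matrix of $K$ consecutive terms of fractional Gaussian noise are at most $CK^{\max(0,2H-1)}$. Hence $W(I)-1=Q(A)$, where $A\ge0$, $\tr A=1$, and $\|A\|_2^2\le\|A\|_\infty\le CK^{-a}$. For fixed $\delta>0$, (F3) gives $\bP(|W(I)-1|>\delta)\le2e^{-cK^a}$. Moreover,
\[
\max_{\pi\in\mathcal P_K}|V(\pi)-1|\le\delta+\sum_{\text{all cells }I}|I|\,|W(I)-1|\,\mathbf 1_{\{|W(I)-1|>\delta\}}.
\]
The lengths of all cells add up to $J$. By the Cauchy--Schwarz inequality, the last sum has expectation at most $CJe^{-cK^a}$, which is summable over $K$. It thus tends to zero almost surely. As $\delta$ is arbitrary, part 1 follows.

Let $H>H_0$ and fix $L>0$. The Cauchy--Schwarz inequality gives $W(I)\ge K^{2H-2}\xi(I)^2$. Call a cell \emph{large} if $\xi(I)^2\ge2LK^{2-2H}$. Each cell is large with the same probability $p\ge\exp(-CK^{2-2H})$, and $Jp\to\infty$ because $2-2H<a$. For intervals $I\subset I'=[s,t]$,
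\[
0\le\bE[B_H(I)B_H(I')]=H\int_I\big((v-s)^{2H-1}+(t-v)^{2H-1}\big)\,dv\le2|I|\,|I'|^{2H-1}.
\]
Consider the $J$ cells containing a given non-dyadic point. By the last bound, the covariance matrix of their variables $\xi(I)$ is within $2J2^{-(1-H)J}$ of the identity in Hilbert--Schmidt norm. By Pinsker's inequality, the total variation distance between their joint law and the standard Gaussian law tends to zero, uniformly in the point. The probability that none of these cells is large is therefore at most $(1-p)^J+o(1)=o(1)$.

By Fubini's theorem, the large cells cover at least half of $[0,1]$ with probability tending to one. On this event, we tile $[0,1]$ with the maximal large cells and fill the rest with cells of the smallest size. The resulting $\pi\in\mathcal P_K$ satisfies $V(\pi)\ge L$. Hence $\bP(\max_{\pi\in\mathcal P_K}V(\pi)\ge L)\to1$, and so $\limsup_nV_n\ge L$ almost surely. As $L$ is arbitrary, part 2 follows.
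\end{proof}

\end{document}
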